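\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathbb{G}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Asymptotic Accuracy of Estimating a Single Latent Variable\\
in Mixtures with Redundant Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A mixture model explains each observation by an unobserved label, and cluster analysis estimates this label.
For regular models, Yamazaki showed that the Bayes and maximum-likelihood estimates of a single label
have the same asymptotic Kullback-Leibler error, given by a trace formula of order $1/n$.
The singular case, where the model has redundant components, was left open.
We solve this case for the Bayes method in smooth, strongly identifiable mixtures
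with any number of redundant components.
Let $m$ be the dimension of a component parameter and $\alpha$ the Dirichlet hyperparameter.
For every fixed $\alpha$, we derive the leading term of the error, including its coefficient;
its form changes at $\alpha=m/2-1$ and at $\alpha=m/2$.
For $\alpha=n^{-\gamma}$, we prove that the trace formula holds without regularity
when $\gamma>\max\{1/2,1-m/4\}$, and that it fails below this threshold.
The maximum-likelihood error is at least of order $n^{-1/4}$,
and it has exactly this order when one component is redundant.
Hence the two methods are no longer equivalent:
even for a single variable, the Bayes method can be more accurate by a factor of order $n^{3/4}$.
\end{abstract}

\section{Introduction}
Hierarchical models describe data through latent variables, which are never measured.
A basic example is the Gaussian mixture with a known covariance matrix,
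\begin{align*}
p(x|w)=\sum_{k=1}^K a_k\mathcal{N}(x|b_k,\Sigma),\qquad x,b_k\in R^m,
\end{align*}
where the latent variable is the label of the component that produced $x$.
Suppose that the data come from $K^*$ components.
The model is regular if $K=K^*$.
Since $K^*$ is rarely known, one often takes $K>K^*$.
The Fisher information matrix then degenerates, and the model is singular \citep{Watanabe09}.

\citet{Yamazaki14a} measured the accuracy of label estimation by the Kullback-Leibler divergence
and distinguished three tasks.
Type I estimates all the labels of the sample jointly,
Type II estimates one of them, and Type III estimates the label of a new observation.
In the regular case, the Bayes method is better than the maximum-likelihood method for Type I.
For Types II and III, \citet{Yamazaki14b} showed that the two methods have the same leading term,
and he concluded that the Bayes method has an advantage only when several variables are estimated together.
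In the singular case, the Bayes error was found for Type I \citep{Yamazaki16},
while \citet{Yamazaki14b} records Types II and III as unknown.

Much more is known about the parameters of a redundant mixture.
The likelihood ratio was analyzed by \citet{Dacunha99} and \citet{Liu03},
and rates for the mixing measure were obtained by \citet{Chen95}, \citet{Nguyen13}, and \citet{Manole22}.
\citet{Rousseau11} proved that a Dirichlet prior with a small hyperparameter empties the redundant components,
and \citet{Ascolani26} proved an analogue for Dirichlet process mixtures.
Very small hyperparameters are used in computation \citep{Havre15},
and priors that depend on the sample size were studied by \citet{Ohn23}.
Recently, weak limits were derived for the maximum-likelihood estimator \citep{Le26}
and for mean-field variational inference \citep{Pham26}.
These results do not determine the errors of Types II and III.
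As we will see, the errors can be dominated by configurations of vanishing probability,
in which a true component is divided into two parts of comparable weight.

In the present paper, we derive the Bayes errors of Types II and III in the singular case,
for every fixed Dirichlet hyperparameter and with their coefficients.
We then extend the formula of \citet{Yamazaki14b} from $K=K^*$ to all $K\ge K^*$,
and find the polynomial speed at which the hyperparameter must decrease for this extension to hold.
We also show that the formula does not extend to the maximum-likelihood method.

Section \ref{sec:form} defines the model and the error functions,
and Section \ref{sec:known} recalls what is known about them.
Section \ref{sec:results} states and proves the main results.
Their meaning and their limits are discussed in Section \ref{sec:dis}.

\section{Two Types of Estimations of a Single Latent Variable}
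\label{sec:form}
This section fixes the model, the assumptions, and the treatment of label switching.

\subsection{Formulation of a Mixture with Redundant Components}
Let $f(x|b)$ be a density, where $b$ lies in a compact convex set $B\subset R^m$.
The model and the true distribution are
\begin{align*}
p(x,y|w)=a_yf(x|b_y)\quad(y\le K),\qquad q(x,y)=a^*_yf(x|b^*_y)\quad(y\le K^*),
\end{align*}
with $q(x,y)=0$ for $y>K^*$.
The $a_k^*$ are positive, and the $b_k^*$ are distinct interior points of $B$.
We put $r=K-K^*\ge0$. From now on, the indices $k$ and $l$ run over $1,\dots,K^*$.
We use the following assumptions.
\begin{description}
\item[(A1)] The density $f(x|b)$ is positive and smooth in $b$ on a bounded open convex set $B'\supset B$, and
\begin{align*}
F(x)=1+\sup_{b\in B'}\bigg\{\frac{q(x)}{f(x|b)}+\sum_{i=0}^{m+5}\frac{|\nabla_b^if(x|b)|}{q(x)}\bigg\}
\end{align*}
has finite moments of all orders under $q$.
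\item[(A2)] The functions $f(\cdot|b)$ and their distinct partial derivatives in $b$ of orders one and two,
taken at any $2K$ distinct points of $B$, are linearly independent.
\item[(A3)] For each polynomial $\Psi$ of degree at most $2K^*+2$, there is $\widehat\Psi\in L^2(q)$
such that $\int\widehat\Psi(x)f(x|b)dx=\Psi(b)$ on $B$.
\end{description}
Assumption (A2) is the usual strong identifiability.
We assume (A1) and (A2) throughout, and (A3) only for the maximum-likelihood method.
All three hold for Gaussian components with a known covariance,
and for Poisson components with $B\subset(0,\infty)$, where integrals over $x$ are sums.
Indeed, $F\le C\exp(C|x|)$ in both cases.
Hermite polynomials and falling factorials, respectively, give (A3) in every degree,
and (A2) then follows by polynomial interpolation.

Labels have to be aligned before they can be compared.
Let $V_k$ be the closed Voronoi cell of $b_k^*$ in $B$.
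We give the label $k$ to the heaviest component in $V_k$; a similar convention is used by \citet{Pham26}.
Formally, let $a_0=\min_ka_k^*/(2K)$, and let $W$ be the compact set of parameters such that
\begin{itemize}
\item $b_k\in V_k$ and $a_k\ge a_0$ for every $k\le K^*$;
\item for every $j>K^*$, there is $k_j\le K^*$ with $b_j\in V_{k_j}$ and $a_j\le a_{k_j}$.
\end{itemize}
Every mixture whose mixing measure is close to the true one has a relabeling in $W$.
Working in $W$ thus corresponds to the convention $\hat w\to w^*$ of the regular case.

\subsection{The Estimations and their Error Functions}
Let $X^n=\{x_1,\dots,x_n\}$ be an i.i.d.\ sample from $q(x)$.
In the Bayes method, the prior is
\begin{align*}
\varphi(w)\propto\prod_{j=1}^Ka_j^{\alpha-1}\pi(b_j),\qquad w\in W,
\end{align*}
where $\pi$ is continuous and positive.
The hyperparameter $\alpha>0$ is either fixed or equal to $n^{-\gamma}$ with $\gamma>0$.
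We write $\av{\cdot}$ for the posterior mean given $X^n$.

In the maximum-likelihood (ML) method, $\av{\cdot}$ denotes evaluation at a measurable maximizer $\hat w$
of the likelihood over $W$.
If $b_j=b_{k_j}$ for some $j>K^*$, we move the weight of $j$ to $k_j$, which does not change the likelihood.

In both methods, the label of $x$ is estimated by $\av{p(y|x,w)}$, and the loss is
\begin{align*}
\mathcal D(x)=\sum_{k}q(k|x)\ln\frac{q(k|x)}{\av{p(k|x,w)}}.
\end{align*}
Let $P$ and $P_n$ be the averages over $q(x)$ and over the sample, and let $E$ be the expectation over $X^n$.
The error functions of \citet{Yamazaki14b} are
\begin{align*}
D_{\mathrm{II}}(n)=E[P_n\mathcal D],\qquad D_{\mathrm{III}}(n)=E[P\mathcal D].
\end{align*}
A statement about $D(n)$ applies to each of the two.

\section{Previous Results on the Error Functions}
\label{sec:known}
Let $\theta=(A_1,\dots,A_{K^*-1},\mu_1,\dots,\mu_{K^*})$ consist of the weights and the component parameters
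of the mixture with exactly $K^*$ components, and let $\theta^*$ be its true value.
Let $S(x)$ and $S_k(x)$ be the gradients of $\ln p(x|\theta)$ and $\ln p(k|x,\theta)$ at $\theta^*$, and put
\begin{align*}
I_X=P[SS^\top],\qquad I_{Y|X}=P\Big[\sum_kq(k|x)S_kS_k^\top\Big].
\end{align*}
The following result, which was stated for general regular hierarchical models, is our starting point.
It is not used in the proofs.
\begin{theorem}[\citealp{Yamazaki14a,Yamazaki14b}]
\label{th:prev}
In the regular case $K=K^*$, both the Bayes method with a fixed smooth prior and the ML method satisfy
\begin{align}
D(n)=\frac{\mathrm{Tr}[I_{Y|X}I_X^{-1}]}{2n}+o\Big(\frac1n\Big).\label{eq:trace}
\end{align}
\end{theorem}
For $K>K^*$, \citet{Yamazaki16} showed under analyticity conditions that
the Bayes error of Type I, per label, has order $\ln n/n$.
The closest result that bears on Types II and III concerns the redundant weight
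\begin{align*}
R(w)=\sum_{j>K^*}a_j .
\end{align*}
For fixed $\alpha<m/2$ and every $\epsilon>0$,
the posterior probability of $R>n^{-1/2+\epsilon}$ tends to zero \citep{Rousseau11}.
This does not give the order of $E\av{R}$,
which turns out to be polynomially larger than $n^{-1/2}$ when $\alpha>m/2-1$.

\section{Main Results}
\label{sec:results}
We first state the results and then prove them in order.
Positive constants $c$ and $C$ do not depend on $n$ or on the data, and $n$ is assumed to be large.

\subsection{Asymptotic Errors of Types II \& III in the Singular Case}
The following lemma connects both error functions with the redundant weight.
\begin{lemma}
\label{lem:reduce}
In both methods, for every small $\epsilon>0$,
\begin{align*}
D(n)&\ge(1-o(1))E\av{R}-O(n^{-2}),\\
D(n)&\le(1+o(1))E\av{R}+CE\big[\av{R}^2\big]+O(n^{-1+4\epsilon}).
\end{align*}
\end{lemma}

To state the coefficients, let $\phi_b=f(\cdot|b)/q$,
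and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and the norm of $L^2(q)$.
Let $\G_n=\sqrt n(P_n-P)$, and let $\G$ be its Gaussian limit.
For a unit vector $e\in R^m$, write $\partial_e$ for the derivative in $b$ along $e$, and define
\begin{align*}
\sigma(b,\rho,e)=\int_0^1(1-\tau)\,\partial_e^2\phi_{b+\tau\rho e}\,d\tau ,
\end{align*}
so that $\phi_{b+\rho e}=\phi_b+\rho\,\partial_e\phi_b+\rho^2\sigma(b,\rho,e)$.
Let $\mathcal Z$ be the set of $\zeta=(k,v,\rho,e)$ with $v,\rho\ge0$ and $b_k^*+\rho e\in V_k$.
For a vector $h$ of the same dimension as $\theta$ and for $\zeta_{K^*+1},\dots,\zeta_K$, put
\begin{align}
g=h\cdot S+\sum_{j>K^*}a^*_{k_j}v_j\,\sigma(b^*_{k_j},\rho_j,e_j),\qquad T=|h|+\sum_{j>K^*}v_j.\label{eq:g}
\end{align}
Let $\kappa=m/2-\alpha$. With $de$ the surface measure of the sphere
(the counting measure if $m=1$), define measures on $\mathcal Z$ by
\begin{align*}
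\nu_\beta=
\begin{cases}
2(a_k^*)^\alpha\pi(b_k^*+\rho e)\,v^{m/2-\beta-1}\rho^{2\beta-1}\,dv\,d\rho\,de&0<\beta<m/2,\\
(a_k^*)^\alpha\pi(b_k^*)\,v^{m/2-1}\,dv\,\delta_0(d\rho)\,de&\beta\le0.
\end{cases}
\end{align*}
For fixed cell indices $\bk=(k_j)_{j>K^*}$, let
\begin{align*}
Z_\bk=\int\exp\Big(\G g-\frac12\|g\|^2\Big)\,dh\prod_{j>K^*}\nu_\kappa(d\zeta_j),
\end{align*}
and let $Z'_\bk$ be the same integral with $\nu_{\kappa-1}(d\zeta_K)$ in place of $\nu_\kappa(d\zeta_K)$.
For $\kappa\ge0$, define
\begin{align*}
c_\alpha=r\,E\bigg[\frac{\sum_\bk a^*_{k_K}Z'_\bk}{\sum_\bk Z_\bk}\bigg],
\end{align*}
where the expectation is over $\G$.
For $\kappa<0$, let $r_k$ be the number of $j>K^*$ with $k_j=k$.
Let $M_i$ be the mean of the largest coordinate of a symmetric Dirichlet vector
with $i$ coordinates and hyperparameter $|\kappa|$. Define
\begin{align*}
c_\alpha=-\sum_ka_k^*\,E\ln\frac{\sum_\bk\Gamma_\bk Z_\bk M_{r_k+1}}{\sum_\bk\Gamma_\bk Z_\bk},\qquad
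\Gamma_\bk=\prod_l\frac{\Gamma(|\kappa|)^{r_l+1}}{(r_l+1)\,\Gamma((r_l+1)|\kappa|)}.
\end{align*}

\begin{theorem}
\label{th:fixed}
Let $K>K^*$, and let $\alpha>0$ be fixed. Then $0<c_\alpha<\infty$, and
\begin{align*}
D^{\mathrm{Bayes}}(n)=(c_\alpha+o(1))\times
\begin{cases}
n^{-1/2}&\alpha<m/2-1,\\
\frac12n^{-1/2}\ln n&\alpha=m/2-1,\\
n^{-\kappa/2}\int_0^{1/2}\frac{du}{u^{\kappa}(1-u)^{\kappa+1}}&m/2-1<\alpha<m/2,\\
2\ln2/\ln n&\alpha=m/2,\\
1&\alpha>m/2.
\end{cases}
\end{align*}
\end{theorem}
For example, let $K^*=1$. At $\alpha=m/2$, the error is asymptotic to $2(K-1)\ln2/\ln n$,
and for $\alpha>m/2$ it tends to $-\ln M_K$.
Neither value depends on $f$ or $\pi$.

No fixed hyperparameter gives the order $1/n$.
The next theorem shows that a decreasing one restores the regular expansion, including its coefficient.
\begin{theorem}
\label{th:sparse}
Let $\alpha=n^{-\gamma}$ and $\gamma_m=\max\{1/2,1-m/4\}$.
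If $\gamma>\gamma_m$, the Bayes method satisfies Eq.~\ref{eq:trace} for every $K\ge K^*$.
If $0<\gamma\le\gamma_m$ and $K>K^*$, then
\begin{align*}
D^{\mathrm{Bayes}}(n)=n^{-1+\gamma_m-\gamma+o(1)}.
\end{align*}
\end{theorem}
In particular, the choice $\alpha=1/n$ works for all $m$ and $K^*$.
\begin{theorem}
\label{th:ml}
Assume (A3). For every $K>K^*$, we have $D^{\mathrm{ML}}(n)\ge cn^{-1/4}$.
If $K=K^*+1$, we also have $D^{\mathrm{ML}}(n)\le Cn^{-1/4}$.
\end{theorem}
Comparing the orders in the three theorems gives the following.
\begin{corollary}
\label{cor:comp}
Assume (A3) and $K>K^*$.
The ratio $D^{\mathrm{Bayes}}(n)/D^{\mathrm{ML}}(n)$ tends to zero polynomially
if $\alpha<(m-1)/2$ is fixed or if $\alpha=n^{-\gamma}$, and it is $O(n^{-3/4})$ if $\gamma>\gamma_m$.
For $K=K^*+1$ and fixed $\alpha$, the ratio stays between two positive constants at $\alpha=(m-1)/2$
and tends to infinity for $\alpha>(m-1)/2$.
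\end{corollary}

\subsection{Local Expansion of the Likelihood}
The estimates of this subsection are quantitative forms of arguments that are standard for mixtures
\citep{Chen95,Dacunha99,Manole22,Le26}.
We write them in the classical Jacobi coordinates of a system of point masses,
because the prior almost factorizes in these coordinates.

Let $w\in W$, and set $k_j=j$ for $j\le K^*$.
The components with $k_j=k$ form the cluster $k$.
Its total weight $A_k$ and its barycenter $\mu_k$ define $\theta$, and we put $h=\sqrt n(\theta-\theta^*)$.
The relative weights $u_j=a_j/A_{k_j}$ satisfy $u_k\ge1/K$, and $u_j\le1/2$ for $j>K^*$.
For $j>K^*$, let $U_j\ge1/K$ and $\bar b_j$ be the total relative weight and the barycenter
of the members of its cluster with smaller indices.
Write $b_j-\bar b_j=t_je_j$ with $t_j\ge0$ and $|e_j|=1$, and define
\begin{align*}
\omega_j=\frac{u_jU_j}{u_j+U_j},\qquad
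\rho_j^2=\frac{U_jt_j^2}{u_j+U_j},\qquad
v_j=\sqrt n\,\omega_jt_j^2=\sqrt n\,u_j\rho_j^2 .
\end{align*}
Then Eq.~\ref{eq:g} defines $T$.
The quantity $N=T/\sqrt n$ is a bounded function of $w$ that does not depend on $n$.
The decomposition of a variance gives
\begin{align}
\sum_{j>K^*}\omega_jt_j^2=\sum_{j\le K}u_j|b_j-\mu_{k_j}|^2.\label{eq:var}
\end{align}
Since $u_k,U_j\ge1/K$ and $t_j^2-\rho_j^2=\omega_jt_j^2/U_j$, it follows that
\begin{align}
|b_k-b_k^*|+|\bar b_j-b^*_{k_j}|+|t_j-\rho_j|+|b_j-b^*_{k_j}-\rho_je_j|\le C\sqrt N.\label{eq:disp}
\end{align}
In particular, $g$ is well defined when $N$ is small.

Let $H$ be the Sobolev space of order $m+5$ on $B'$, which embeds in $C^4(B')$.
We regard $\phi(x):b\mapsto\phi_b(x)$ as an element of $H$, and set
\begin{align*}
\Phi=(\phi,\ \phi\otimes\phi,\ \phi\otimes\phi/F,\ F^{c_0}),\qquad
\xi_n=\G_n\Phi,\qquad \Xi=1+\|\xi_n\|_{\mathbb H}.
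\end{align*}
Here $\mathbb H=H\oplus(H\otimes H)\oplus(H\otimes H)\oplus\mathbb R$,
and the absolute constant $c_0$ exceeds the finitely many exponents of $F$ that occur below.
By (A1) and the central limit theorem and Marcinkiewicz-Zygmund inequality in a separable Hilbert space,
$\xi_n$ converges in law to a centered Gaussian element, and $\sup_nE\Xi^s<\infty$ for every $s$.
Fix $0<\epsilon\le1/100$, and put
\begin{align*}
\Omega_n=\{\Xi\le n^\epsilon\},\qquad T_n=n^{2\epsilon}.
\end{align*}
The probability of $\Omega_n^c$ is smaller than any power of $1/n$, and $P_nF^{c_0}\le C$ on $\Omega_n$.

We use two kinds of remainders.
The symbol $O_F(t)$ denotes a function bounded by $Ct$ times a fixed power of $F$;
its averages under $P$ and, on $\Omega_n$, under $P_n$ are $O(t)$.
The symbol $O_\phi(t)$ denotes a function $\chi=\Lambda\phi$,
where $\Lambda$ is a linear functional on $C^3(B')$ of norm at most $Ct$.
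Such a function satisfies
\begin{align}
|\chi|\le CtF,\qquad|\G_n\chi|\le Ct\,\Xi,\qquad|\G_n\chi^2|+|\G_n(\chi^2/F)|\le Ct^2\Xi.\label{eq:ophi}
\end{align}
Finally, define
\begin{align*}
g_w=\sqrt n\Big(\frac{p(\cdot|w)}{q}-1\Big),\quad
\ell(w)=\sum_{i=1}^n\ln\frac{p(x_i|w)}{q(x_i)},\quad
Q(\chi)=\G_n\chi-\frac12\|\chi\|^2.
\end{align*}

\begin{lemma}
\label{lem:local}
We have $\|g\|\asymp T$ for all $h$ and $\zeta_j\in\mathcal Z$.
For $w\in W$, we have $g_w=O_\phi(T)$ and $\|g_w\|\asymp T$. If $N$ is small, then
\begin{align}
g_w=g+O_\phi(n^{-1/4}T^{3/2}).\label{eq:gw}
\end{align}
On $\Omega_n$, for all $w\in W$,
\begin{align}
\ell(w)&\le C\Xi T-cT^2,\label{eq:upper}\\
|\ell(w)-Q(g_w)|&\le Cn^{-1/2}(\Xi T^2+T^3).\label{eq:lan}
\end{align}
\end{lemma}

\noindent\textit{Proof.}
Drop the index $j$, and let $u'=u/(u+U)$. By the definition of $\sigma$,
\begin{align*}
&U\phi_{\bar b}+u\phi_{\bar b+te}-(U+u)\phi_{\bar b+u'te}\\
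&\qquad=\omega t^2\sigma(\bar b,t,e)+uu't^2\{\sigma(\bar b,t,e)-\sigma(\bar b,u't,e)\}.
\end{align*}
Multiply by $A_{k_j}$ and sum over $j>K^*$.
The left side telescopes to $p(\cdot|w)/q-\sum_kA_k\phi_{\mu_k}$.
The last term on the right is $O_\phi(u^2t^3)=O_\phi(N^{3/2})$.
Moreover, $\sum_kA_k\phi_{\mu_k}-1=(\theta-\theta^*)\cdot S+O_\phi(N^2)$.
This gives $g_w=O_\phi(T)$, and with Eq.~\ref{eq:disp} it gives Eq.~\ref{eq:gw}.

Suppose that $g=0$.
A term with $v_j>0$ and $\rho_j>0$ contains a positive multiple of $\phi_b$ at a point $b$ other than the $b_k^*$.
By (A2), nothing can cancel it.
The terms with $\rho_j=0$ give positive semidefinite coefficients to the Hessians at the $b_k^*$,
so they vanish as well, and then $h=0$.
Thus $g=0$ implies $T=0$, and homogeneity and compactness give $\|g\|\asymp T$.
By continuity, this persists when each $b^*_{k_j}+\rho_je_j$ is sufficiently close to $V_{k_j}$.
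Eqs.~\ref{eq:disp} and \ref{eq:gw} now give $\|g_w\|\asymp T$ for small $N$.
By (A2) and compactness, $\|p(\cdot|w)/q-1\|\to0$ forces the mixing measure to converge to the true one,
and hence $N\to0$. So the estimate holds on all of $W$.

For $\delta=g_w/\sqrt n$, we have $1/F\le1+\delta\le F$. Therefore
\begin{align*}
\ln(1+\delta)\le\delta-\frac{\delta^2}{2F},\qquad
\Big|\ln(1+\delta)-\delta+\frac{\delta^2}2\Big|\le F|\delta|^3.
\end{align*}
Also, $Pg_w=0$ and $P(g_w^2/F)\ge\|g_w\|^4/P(g_w^2F)\ge cT^2$.
Summing over the sample and using Eq.~\ref{eq:ophi}, we obtain Eqs.~\ref{eq:upper} and \ref{eq:lan}.
\hfill$\square$

\medskip
For a mixture with no relabeling in $W$, the same proof with $T=\sqrt n$ gives $\ell\le-cn$ on $\Omega_n$.
So the restriction to $W$ only removes mixtures of exponentially small likelihood.

Since $\ell(\hat w)\ge0$, Eq.~\ref{eq:upper} bounds $T(\hat w)$.
For either choice of $\alpha$, the set $\{T\le1\}$ has prior mass at least $n^{-C}$,
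and $\ell\ge-C\Xi$ on this set.
Hence, on $\Omega_n$,
\begin{align}
T(\hat w)\le C\Xi,\qquad\av{1\{T>T_n\}}\le\exp(-cT_n^2),\label{eq:loc}
\end{align}
where the second bound holds in both methods.

\subsection{Proof of Lemma \ref{lem:reduce}}
Put
\begin{align*}
z_k=\frac{p(k|x,w)}{q(k|x)}=\frac{a_k\phi_{b_k}}{a_k^*\phi_{b_k^*}(1+g_w/\sqrt n)}\ge cF^{-3}.
\end{align*}
Then $0\le\mathcal D\le C+3\ln F$.
By the Cauchy-Schwarz inequality, $\Omega_n^c$ contributes $O(n^{-2})$ to $D(n)$.
Since the estimated probabilities sum to one,
\begin{align}
\mathcal D(x)=\sum_{j>K^*}\av{p(j|x,w)}+\sum_kq(k|x)\big\{\av{z_k}-1-\ln\av{z_k}\big\}.\label{eq:split}
\end{align}
In the first term,
\begin{align*}
\sum_{j>K^*}p(j|x,w)=\sum_{j>K^*}a_j\phi_{b_j}+O_F(RN).
\end{align*}
We have $P\phi_b=1$ and $P_n\phi_b=1+O(\Xi/\sqrt n)$, uniformly in $b$.
By Eq.~\ref{eq:loc}, both averages of the first term equal $(1+o(1))\av{R}+O(n^{-2})$, uniformly on $\Omega_n$.

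For the second term, $|a_k-A_k|+|b_k-\mu_k|\le CR$, so $z_k-1=O_F(R+N)$.
Since $0\le z-1-\ln z\le(z-1)^2/z$, this term is nonnegative and is $O_F(\av{R}^2+\av{N}^2)$.
Eq.~\ref{eq:loc} gives $\av{N}^2=O(n^{-1+4\epsilon})$ on $\Omega_n$, which proves the lemma.

\subsection{Proof of Theorem \ref{th:fixed}}
We first replace the posterior by a simpler distribution.
For $\beta<m/2$, define a measure on the pairs $(\zeta,u)\in\mathcal Z\times[0,1/2]$
that satisfy $v=\sqrt n\,u\rho^2$ by either of the equivalent expressions
\begin{align}
\lambda_\beta&=(a_k^*)^\alpha\pi(b_k^*+\rho e)\,u^{-\beta-1}v^{m/2-1}\,du\,dv\,de\label{eq:lamu}\\
&=2n^{\beta/2}(a_k^*)^\alpha\pi(b_k^*+\rho e)\,v^{m/2-\beta-1}\rho^{2\beta-1}\,d\rho\,dv\,de.\label{eq:lamrho}
\end{align}
Recall that $u_k=1-\sum_{j>K^*:k_j=k}u_j$, and put
\begin{align*}
J=1\{u_j\le u_{k_j}\text{ for all }j>K^*\}\prod_ku_k^{-\kappa-1}.
\end{align*}
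We have $J\asymp1$ wherever $J>0$, and $J>0$ if $u_j\le1/K$ for all $j>K^*$.
Let $\av{\cdot}_0$ be the mean under the distribution proportional to
\begin{align}
\exp(Q(g))\,J\,dh\prod_{j>K^*}\lambda_\kappa(d\zeta_j,du_j).\label{eq:ideal}
\end{align}

\begin{lemma}
\label{lem:post}
Let $\alpha$ be fixed or equal to $n^{-\gamma}$.
Uniformly on $\Omega_n$ and over functions $\psi(\bk,h,u)$ with $0\le\psi\le1+|h|$,
\begin{align*}
\av{\psi}=(1+o(1))\av{\psi}_0+O(n^{-10}).
\end{align*}
\end{lemma}

\noindent\textit{Proof.}
For fixed weights, the map from $(b_j)$ to $(\mu_k,t_je_j)$ has unit Jacobian,
because it is a composition of maps from a pair of points to their barycenter and difference.
Moreover,
\begin{align*}
t_j^{m-1}dt_j=\tfrac12(\sqrt n\,\omega_j)^{-m/2}v_j^{m/2-1}dv_j,\qquad
\prod_{j>K^*}\omega_j=\prod_{j\le K}u_j,
\end{align*}
where the product telescopes in each cluster.
So the prior density of $(\bk,h,u,v,e)$ is proportional to
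\begin{align*}
\prod_kA_k^{(r_k+1)\alpha-1}\prod_{j\le K}\pi(b_j)u_j^{-\kappa-1}\prod_{j>K^*}v_j^{m/2-1}.
\end{align*}
Extend $\pi$ continuously and positively to a neighborhood of $B$.
On $\{T\le T_n\}$, Eqs.~\ref{eq:gw} and \ref{eq:lan} give $\ell(w)=Q(g)+o(1)$.
By Eq.~\ref{eq:disp}, the posterior density on this set is, up to normalization,
$1+o(1)$ times the integrand of Eq.~\ref{eq:ideal}.

The domains differ slightly: the posterior requires $b_j\in V_{k_j}$,
while Eq.~\ref{eq:ideal} requires $b^*_{k_j}+\rho_je_j\in V_{k_j}$.
The conditions $b_k\in V_k$ and $a_k\ge a_0$ hold automatically when $T\le T_n$ and $J>0$.
Each $V_k$ is convex with $b_k^*$ in its interior, and $\sqrt N=o(n^{-1/5})$.
By Eq.~\ref{eq:disp}, the posterior domain therefore lies between the two domains
\begin{align*}
\{T\le T_n,\ J>0,\ b^*_{k_j}+\rho_je_j/\tau\in V_{k_j}\text{ for all }j>K^*\},\qquad\tau=1\pm n^{-1/5}.
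\end{align*}
Substitute $v_j=\tau^2v_j'$, so that $\rho_j=\tau\rho_j'$.
This leaves $\psi$ and $J$ unchanged, changes $Q(g)$ by $O(n^{-1/5}T_n^2)=o(1)$,
and multiplies the other factors by $1+o(1)$.
It maps the larger domain into the domain with $\tau=1$,
and it maps the smaller one onto a superset of that domain.
Hence the two integrals of $\psi$ over $\{T\le T_n\}$ agree up to a factor $1+o(1)$.

The set $\{T>T_n\}$ is negligible for the posterior by Eq.~\ref{eq:loc}.
It is also negligible for Eq.~\ref{eq:ideal}.
Indeed, $Q(g)\le C\Xi T-cT^2$ and $\lambda_\kappa(v\le t)\le n^Ct^{m/2}$ for $t\ge1$,
while $\{T\le1\}$ has mass at least $n^{-C}\exp(-C\Xi)$.
\hfill$\square$

\paragraph{Limits of the measures.}
Now let $\alpha$ be fixed.
Put $l_n(\beta)=n^{\beta/2}$, $\frac12\ln n$, or $1$, according as $\beta>0$, $\beta=0$, or $\beta<0$.
For $t\ge1$, we have $\lambda_\beta(v\le t)\le Cl_n(\beta)t^{m/2}$, and on $\{v\le t\}$,
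\begin{align}
\frac{\lambda_\beta}{l_n(\beta)}\longrightarrow
\begin{cases}
\nu_\beta\otimes\delta_0(du)&\beta\ge0,\\
\nu_\beta\otimes u^{-\beta-1}du&\beta<0
\end{cases}
\quad\text{weakly}.\label{eq:weak}
\end{align}
For $\beta>0$, this is dominated convergence in Eq.~\ref{eq:lamrho}, where $u\to0$.
For $\beta<0$, it is dominated convergence in Eq.~\ref{eq:lamu}, where $\rho\to0$.
For $\beta=0$, fix $(k,v,e)$.
The admissible range of $u$ has mass $\frac12\ln n+O(1+|\ln v|)$ under $du/u$,
and the part where $u$ or $\rho$ exceeds a given positive number has bounded mass.
This proves the remaining case.

The function $J$ is bounded, and it is continuous almost everywhere for the products of limit measures used below.
Along any convergent sequence of values of $\xi_n$, $Q(g)$ converges uniformly for bounded $T$,
and the bound $Q(g)\le C\Xi T-cT^2$ controls large $T$.
By the extended continuous mapping theorem, we may therefore pass to the limit in law in Eq.~\ref{eq:ideal},
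using Eq.~\ref{eq:weak} and replacing $\G_n$ with $\G$.

\paragraph{The case $\kappa\ge0$.}
Let $\varepsilon_n=l_n(\kappa-1)/l_n(\kappa)$.
Eq.~\ref{eq:ideal} is symmetric in the indices $j>K^*$, so Lemma \ref{lem:post} gives, on $\Omega_n$,
\begin{align*}
\av{R}=(1+o(1))\,r\av{a^*_{k_K}u_K}_0+O(n^{-10}).
\end{align*}
Since $u\lambda_\kappa=\lambda_{\kappa-1}$, we obtain
\begin{align}
\frac{\av{R}}{\varepsilon_n}\longrightarrow r\,\iota_\kappa\frac{\sum_\bk a^*_{k_K}Z'_\bk}{\sum_\bk Z_\bk}
\quad\text{in law}.\label{eq:law}
\end{align}
Here $\iota_\kappa$ is the integral of $J$ against the limit measure of the $u_j$.
It equals $1$ for $\kappa\ge1$ and $\int_0^{1/2}u^{-\kappa}(1-u)^{-\kappa-1}du$ for $0\le\kappa<1$.
In particular, $\iota_0=\ln2$.

To take expectations, we show that
\begin{align}
\av{u_K}_0\le C\,\Xi^5\varepsilon_n\quad\text{on }\Omega_n.\label{eq:ui}
\end{align}
The total mass of Eq.~\ref{eq:ideal} is at least $c\,l_n(\kappa)^r\exp(-C\Xi)$,
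as we see by restricting it to $T\le1$ and $u_j\le1/K$.
For a large constant $C_1$, the integral of $u_K$ over $\{T>C_1\Xi\}$ is at most
$Cl_n(\kappa-1)l_n(\kappa)^{r-1}\exp(-\Xi^2)$.
This region therefore contributes at most $C\varepsilon_n$.

On $\{T\le C_1\Xi\}$, condition on $\bk,h,v,e$ and on $u_j$ for $K^*<j<K$.
Let $u_-=C_2\Xi^5/\sqrt n$ with $C_2$ large.
For $u_K\ge u_-$, we have $\rho_K\le(C_1/C_2)^{1/2}\Xi^{-2}$, so the cell constraint holds.
The admissible values of $u_K$ above $u_-$, if there are any, thus form an interval $[u_-,u_+]$.
On this interval, $g$ varies by $O_\phi(1/\Xi)$, and so $Q(g)$ varies by $O(1)$.
The conditional density there is consequently comparable to a multiple of $u_K^{-\kappa-1}$.
The mean of such a power law increases with $u_+$, so the conditional mean of $u_K$ is at most
\begin{align*}
u_-+C\,\frac{\int_{u_-}^1u^{-\kappa}du}{\int_{u_-}^1u^{-\kappa-1}du}.
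\end{align*}
This has order $u_-$, $u_-\ln(1/u_-)$, $u_-^\kappa$, or $1/\ln(1/u_-)$
for $\kappa>1$, $\kappa=1$, $0<\kappa<1$, or $\kappa=0$, respectively.
Since $n^{-1/2}\le u_-\le n^{-1/3}$, Eq.~\ref{eq:ui} follows.

By Eq.~\ref{eq:ui}, $E[\av{R}^2]=O(\varepsilon_n^2)$.
Hence the expectations in Eq.~\ref{eq:law} converge, and the positive limit variable is integrable.
Lemma \ref{lem:reduce} gives $D(n)=(c_\alpha+o(1))\iota_\kappa\varepsilon_n$, which is the first four cases.

\paragraph{The case $\kappa<0$.}
By Eq.~\ref{eq:disp}, $z_k=u_k+O_F(\sqrt N)$. Thus
\begin{align*}
\mathcal D(x)=-\sum_kq(k|x)\ln\av{u_k}+O_F(\av{\sqrt N}).
\end{align*}
In the limit of Eq.~\ref{eq:ideal}, given $\bk$, the relative weights are independent of the other variables.
In cluster $k$, they have the symmetric Dirichlet distribution with hyperparameter $|\kappa|$,
conditioned on $u_k$ being the largest.
The integral of their unnormalized density is $\Gamma_\bk$.
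So $\av{u_k}$ converges in law to $\sum_\bk\Gamma_\bk Z_\bk M_{r_k+1}/\sum_\bk\Gamma_\bk Z_\bk$,
which lies in $[1/K,1)$.
Since $\av{u_k}\in[1/K,1]$ and $P_nq(k|\cdot)\to Pq(k|\cdot)=a_k^*$,
bounded convergence gives $D(n)\to c_\alpha\in(0,\infty)$.
This proves Theorem \ref{th:fixed}.

\subsection{Proof of Theorem \ref{th:sparse}}
We first show that, for $r\ge1$,
\begin{align}
E\av{R}=n^{-1+\gamma_m-\gamma+o(1)}.\label{eq:Rsparse}
\end{align}
Let $n^{-1}\le t\le T_n$. Since $n^\alpha\to1$, Eqs.~\ref{eq:lamu} and \ref{eq:lamrho} give
\begin{align*}
\lambda_\kappa(v\le t)&\asymp\lambda_\kappa(v\le t,\,u\le1/K)\asymp n^{\kappa/2}t^\alpha/\alpha\asymp n^{m/4+\gamma},\\
\lambda_{\kappa-1}(v\le t)&\le C(1+t)\,n^{m/4-1+\gamma_m}\ln n,\\
\lambda_{\kappa-1}(v\le t,\,u\le1/K)&\ge c\min\{t,1\}\,n^{m/4-1+\gamma_m}.
\end{align*}
For the second line, we integrate $u^{-m/2}$ over $cv/\sqrt n\le u\le1/2$.
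For the third, we use the region $u\asymp1$ if $m=1$ and the region $\rho\asymp1$ if $m\ge2$.
The proof of Lemma \ref{lem:post}, with the likelihood omitted,
compares the prior on $\{T\le t\}$ with $J\,dh\prod_j\lambda_\kappa$.
So for $t,t'\in\{n^{-\epsilon},T_n\}$,
\begin{align}
\frac{\int_{T\le t}R\,\varphi\,dw}{\int_{T\le t'}\varphi\,dw}=n^{-1+\gamma_m-\gamma+O(\epsilon)}.\label{eq:prior}
\end{align}
On $\Omega_n$, we have $\ell\ge-C$ on $\{T\le n^{-\epsilon}\}$.
Also, $E\exp(\ell(w))=1$ for each $w$.
Apply the first fact to the denominator of $\av{R}$ and the second to its numerator,
which Eq.~\ref{eq:loc} lets us restrict to $\{T\le T_n\}$.
Up to a term smaller than any power of $1/n$,
this bounds $E\av{R}$ by a multiple of Eq.~\ref{eq:prior} with $(t,t')=(T_n,n^{-\epsilon})$.
Conversely, by Markov's inequality, with probability at least $1/3$ the event $\Omega_n$ occurs and
\begin{align*}
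\int_{T\le T_n}\exp(\ell)\,\varphi\,dw\le2\int_{T\le T_n}\varphi\,dw.
\end{align*}
Then $\av{R}$ is at least a multiple of Eq.~\ref{eq:prior} with $(t,t')=(n^{-\epsilon},T_n)$.
As $\epsilon$ is arbitrary, Eq.~\ref{eq:Rsparse} follows.
For $\gamma\le\gamma_m$, Lemma \ref{lem:reduce} and $\av{R}^2\le\av{R}$ now give the assertion.

Suppose that $\gamma>\gamma_m$ or $r=0$, so that $E\av{R}=o(1/n)$.
Merging each cluster at its barycenter changes $z_k$ by $O_F(R)$.
A Taylor expansion in $\theta$ then gives
\begin{align*}
z_k=1+n^{-1/2}h\cdot S_k+O_F(R+N^2).
\end{align*}
Insert this in Eq.~\ref{eq:split}, and use $|z-1-\ln z-(z-1)^2/2|\le|z-1|^3/\min\{1,z\}$. We obtain
\begin{align}
\mathcal D(x)=\frac1{2n}\sum_kq(k|x)\big(\av{h}\cdot S_k\big)^2+O_F(\av{R}+\av{N^3}).\label{eq:quad}
\end{align}
By Eq.~\ref{eq:loc}, the remainder contributes $o(1/n)$ to $D(n)$.

Under Eq.~\ref{eq:ideal}, given the other variables, $h$ is Gaussian with covariance $I_X^{-1}$
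and mean $I_X^{-1}\G_nS+O(\sum_jv_j)$.
Put $\bar v=\av{\sum_jv_j}_0$. Then
\begin{align*}
\av{h}_0=I_X^{-1}\G_nS+O(\bar v),\qquad\av{|h|}_0\le C(\Xi+\bar v).
\end{align*}
Since $v_j\le C\sqrt n\,u_j$, Lemma \ref{lem:post} gives $\bar v^2\le Cn\av{R}+O(n^{-9})$ on $\Omega_n$,
and the right side has expectation $o(1)$.
Applying the same lemma to the positive and negative parts of each coordinate of $h$, we find
\begin{align*}
E\big[\,|\av{h}-I_X^{-1}\G_nS|^2\,1_{\Omega_n}\big]\to0.
\end{align*}
The $P$-average of $\sum_kq(k|x)S_kS_k^\top$ is $I_{Y|X}$.
Its $P_n$-average is bounded on $\Omega_n$ and converges to $I_{Y|X}$ in probability.
The vector $I_X^{-1}\G_nS$ is centered, with covariance $I_X^{-1}$ and bounded fourth moments.
So Eq.~\ref{eq:quad} gives Eq.~\ref{eq:trace} for both types, which proves Theorem \ref{th:sparse}.
For $r=0$, the argument also applies to fixed $\alpha$,
and it recovers the Bayes part of Theorem \ref{th:prev} for our mixtures.

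\subsection{Proof of Theorem \ref{th:ml}}
We show that $\hat w$ divides a true component into parts of comparable weight
with probability of order $n^{-1/4}$.
The argument is based on the gradient function of \citet{Lindsay83}.

Let $\mathcal F_k$ be the span of all $\phi_{b_l^*}$, their first derivatives,
and the derivatives of orders two and three at $b_k^*$.
These functions are linearly independent.
To see this, pair them with $\widehat\Psi$ in (A3),
and note that a polynomial of degree $2K^*+1$ can take arbitrary values of the corresponding derivatives.
For a unit vector $e$, define the subspaces
\begin{align*}
\mathcal U_{k,e}&=\mathrm{span}\{\phi_{b_l^*},\ \partial_i\phi_{b_l^*},\ \partial_e^2\phi_{b_k^*}:l\le K^*,\,i\le m\}
=\mathrm{span}\{1,\ S,\ \partial_e^2\phi_{b_k^*}\},\\
\mathcal V_{k,e}&=\mathcal U_{k,e}+\mathrm{span}\{\partial_e\partial_i\phi_{b_k^*},\ \partial_e^3\phi_{b_k^*}:i\le m\}.
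\end{align*}
They have constant dimensions and depend smoothly on $e$.
The orthogonal complement of $\mathcal U_{k,e}$ in $\mathcal V_{k,e}$ has dimension $m$,
and its elements have mean zero.
Choose an orthonormal basis $\chi_1,\dots,\chi_m$ of it.
Then $(\G_n\chi_i)_{i\le m}=L_{k,e}\xi_n$ for uniformly bounded linear maps $L_{k,e}$.
The length $|L_{k,e}\xi_n|$ does not depend on the basis, and it is Lipschitz in $e$ with constant $C\Xi$.
The following lemma applies to these maps; its proof is in the Appendix.

\begin{lemma}
\label{lem:ball}
Let $L$ range over a bounded set of linear maps $\mathbb H\to R^m$
such that $L\Phi$ has the identity covariance matrix.
\begin{enumerate}
\item[(a)] For each $s\ge0$, all $z\in R^m$, and all $\delta\ge n^{-1/3}$,
\begin{align*}
E\big[\Xi^s1\{|L\xi_n-z|\le\delta\}\big]\le C_s\delta^m.
\end{align*}
\item[(b)] Let $\xi^0=\mathrm{Cov}_q(\chi^0,\Phi)$ with $\chi^0\in L^2(q)$, and let $\eta>0$.
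There are $c,\eta'>0$ such that, whenever $|L\xi^0|\le\eta'$,
\begin{align*}
\Pr\big(\|\xi_n-\xi^0\|_{\mathbb H}<\eta,\ |L\xi_n|\le n^{-1/4}\big)\ge cn^{-m/4}.
\end{align*}
\end{enumerate}
\end{lemma}

\paragraph{The lower bound.}
Write $b-b_1^*=se+b'$ with $b'\perp e$, and define the polynomial
\begin{align*}
\Psi_e(b)=-(s^4+|b'|^2)\prod_{l\ge2}|b-b_l^*|^2.
\end{align*}
Fix a unit vector $e_0$, and let
\begin{align*}
g^0=\tfrac12a_1^*\partial_{e_0}^2\phi_{b_1^*},\qquad
\chi^0=\widehat\Psi_{e_0}+g^0,\qquad\xi^0=\mathrm{Cov}_q(\chi^0,\Phi).
\end{align*}
Every evaluation and derivative in the definition of $\mathcal V_{1,e}$ annihilates $\Psi_e$.
So $\widehat\Psi_{e_0}$ is orthogonal to $\mathcal V_{1,e_0}$, and $L_{1,e_0}\xi^0=0$.
On $B$, the first component of $\xi^0$ is the function $\Psi_{e_0}(b)+(g^0,\phi_b)$.
For a small constant $\eta$, let
\begin{align*}
\mathcal E_e=\{\|\xi_n-\xi^0\|_{\mathbb H}<\eta,\ |L_{1,e}\xi_n|\le n^{-1/4}\}.
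\end{align*}
By Lemma \ref{lem:ball}(b), $\Pr(\mathcal E_e)\ge cn^{-m/4}$ for all $e$ in a fixed neighborhood of $e_0$,
which we take to have radius at most $\eta$.
On $\mathcal E_e$, both $\Xi$ and $T(\hat w)$ are bounded.
We claim that $R(\hat w)\ge c$ on this event.

Let $\bar g\in\mathcal V_{1,e}$ be the element such that $\G_n\chi=(\bar g,\chi)$ for all $\chi\in\mathcal V_{1,e}$.
Then $\|\bar g-g^0\|\le C\eta$.
Since $\G_n1=0$, the projection of $\bar g$ on $\mathcal U_{1,e}$ has the form
\begin{align*}
g_e=h^\circ\cdot S+\tfrac12a_1^*v^\circ\partial_e^2\phi_{b_1^*},\qquad|h^\circ|+|v^\circ-1|\le C\eta,
\end{align*}
and $\|\bar g-g_e\|=|L_{1,e}\xi_n|\le n^{-1/4}$.

Put $\Psi(b)=\G_n\phi_b-(\bar g,\phi_b)$.
The difference $\Psi-\Psi_e$ has norm at most $C\eta$ in $C^4(B)$.
It vanishes with its gradient at every $b_l^*$,
and its derivatives $\partial_e\partial_i$ and $\partial_e^3$ vanish at $b_1^*$.
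By Taylor's theorem, its absolute value is at most $C\eta|b-b_l^*|^2$ on $V_l$ for $l\ge2$.
On $V_1$, it is at most $C\eta(|b'|^2+s^2|b'|+s^4)\le C\eta(|b'|^2+s^4)$.
For small $\eta$, it follows that
\begin{align}
2\Psi_e\le\Psi\le\Psi_e/2,\qquad\text{and so}\qquad\Psi(b)\le-c|b-b_l^*|^4\quad(b\in V_l).\label{eq:cert}
\end{align}
Since $\Psi(b_l^*)=0$, we have $\G_ng_w=(\bar g,g_w)+\sqrt n\sum_ja_j\Psi(b_j)$.
For bounded $T$, Eq.~\ref{eq:lan} becomes
\begin{align}
\ell(w)=\frac12\|\bar g\|^2-\frac12\|g_w-\bar g\|^2+\sqrt n\sum_{j\le K}a_j\Psi(b_j)+O(n^{-1/2}).\label{eq:dual}
\end{align}

Define $w^\circ\in W$ by taking $\theta=\theta^*+h^\circ/\sqrt n$,
dividing the first component into equal halves at $\mu_1\pm\sqrt{v^\circ}\,n^{-1/4}e$,
and giving weight zero to any remaining components.
By Eq.~\ref{eq:gw}, $\|g_{w^\circ}-g_e\|=O(n^{-1/4})$.
By Eq.~\ref{eq:cert}, $\Psi=O(1/n)$ at each component of $w^\circ$ with positive weight.
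So $\ell(w^\circ)\ge\|\bar g\|^2/2-Cn^{-1/2}$.
As $\ell(\hat w)\ge\ell(w^\circ)$, Eqs.~\ref{eq:cert} and \ref{eq:dual} show that $\hat w$ satisfies
\begin{align}
\|g_{\hat w}-g_e\|\le Cn^{-1/4},\qquad\sum_{j\le K}a_j|b_j-b^*_{k_j}|^4\le C/n.\label{eq:fourth}
\end{align}
The distance from $g_e$ to the span of $S$ is bounded below.
The first inequality and Eq.~\ref{eq:gw} therefore give $\sum_jv_j\ge c$.
The second inequality and $a_k\ge a_0$ give $\sum_ju_j|b_j-b_{k_j}|^4\le C/n$.
A variance is at most the second moment about any point.
So Eq.~\ref{eq:var} and the Cauchy-Schwarz inequality yield
\begin{align*}
\frac c{\sqrt n}\le\sum_{j>K^*}u_j|b_j-b_{k_j}|^2\le C\sqrt{\frac{R(\hat w)}n},
\end{align*}
which proves the claim.

If $\mathcal E_e$ and $\mathcal E_{e'}$ both occur, Eq.~\ref{eq:fourth} gives $\|g_e-g_{e'}\|\le Cn^{-1/4}$.
Comparing the coefficients $v^\circ ee^\top$ of the Hessian at $b_1^*$, we get $|e-e'|\le Cn^{-1/4}$.
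Hence there are at least $cn^{(m-1)/4}$ directions near $e_0$ whose events are disjoint.
It follows that $ER(\hat w)\ge cn^{-1/4}$, and Lemma \ref{lem:reduce} gives the lower bound.

\paragraph{The upper bound.}
Let $K=K^*+1$, and write $k=k_K$ and $b_K-b_k=te$ at $\hat w$.
On $\Omega_n$, Eq.~\ref{eq:loc} and $\omega_K\ge u_K/2$ give
\begin{align}
R(\hat w)\le\min\Big\{1,\frac{C\Xi}{\sqrt n\,t^2}\Big\}.\label{eq:Rt}
\end{align}
Let $n^{-1/4}\le\delta\le\delta_0$, where $\delta_0$ is a small constant,
and let $\mathcal A_\delta=\Omega_n\cap\{a_K>0,\ t\le\delta\}$.
On this event, $t>0$ by our convention on $\hat w$, and each $b_j$ is within $2\delta$ of $b^*_{k_j}$.
All weights are positive, all $b_j$ are interior, and all nearby mixtures have a relabeling in $W$.
So the likelihood equations hold. They say that
\begin{align*}
\widetilde\Psi(b)=\sqrt n\,P_n\bigg[\frac{f(\cdot|b)}{p(\cdot|\hat w)}-1\bigg]
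\end{align*}
vanishes with its gradient at every $b_j$.
The identity $1/(1+z)=1-z+z^2/(1+z)$, applied to $z=g_{\hat w}/\sqrt n$, gives
\begin{align}
\widetilde\Psi(b)=\G_n\phi_b-(g_{\hat w},\phi_b)+O(n^{-1/2}\Xi^2)\quad\text{in }C^4(B).\label{eq:grad}
\end{align}
In particular, $\widetilde\Psi$ has norm at most $C\Xi$ in $C^4(B)$.
By Rolle's theorem, each $\partial_e\partial_i\widetilde\Psi$ vanishes somewhere on the segment from $b_k$ to $b_K$.
So does $\partial_e^3\widetilde\Psi$, because $\widetilde\Psi$ has two double zeros on the segment.
Thus every evaluation and derivative in the definition of $\mathcal V_{k,e}$
takes a value $O(\Xi\delta)$ on $\widetilde\Psi$.
By Eq.~\ref{eq:grad}, $|\G_n\chi_i-(g_{\hat w},\chi_i)|\le C\Xi^2\delta$.
By Eq.~\ref{eq:gw} and $\rho_K\le\delta$, the distance from $g_{\hat w}$ to $\mathcal U_{k,e}$ is at most $C\Xi^2\delta$.
Hence
\begin{align*}
|L_{k,e}\xi_n|\le C\Xi^2\delta\quad\text{on }\mathcal A_\delta.
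\end{align*}
By the Lipschitz property, the same bound holds for some $e$ in a fixed $\delta$-net of the sphere,
which has $O(\delta^{1-m})$ points.
Split according to $2^i\le\Xi<2^{i+1}$, and apply Lemma \ref{lem:ball}(a) with $s=2m+2$:
\begin{align*}
E[\Xi\,1_{\mathcal A_\delta}]\le C\delta^{1-m}\sum_{i\ge0}2^{i(1-s)}(4^i\delta)^m\le C\delta.
\end{align*}
Summing Eq.~\ref{eq:Rt} over the dyadic scales $\delta=2^in^{-1/4}\le\delta_0$, we obtain
\begin{align*}
ER(\hat w)\le Cn^{-1/4}+\sum_\delta\frac{C}{\sqrt n\,\delta}+\frac C{\sqrt n}\le Cn^{-1/4}.
\end{align*}
Lemma \ref{lem:reduce} and $R^2\le R$ complete the proof of Theorem \ref{th:ml}.

\section{Discussion}
\label{sec:dis}
In this section, we interpret the difference between the two methods and state what remains open.

\subsection{Source of the Advantage in Single-Variable Estimation}
The second term of Eq.~\ref{eq:split} is quadratic in the estimation error, and it produces the trace formula.
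The first term is linear in the redundant weight, and it is absent in the regular case.
It is of order one when a true component is divided into comparable parts,
even though such a division may change the density of $x$ by only $n^{-1/2}$.
With one redundant component, the ML method makes this division with probability of order $n^{-1/4}$ in every dimension.
In the Bayes method with $\kappa>0$, the corresponding factor is $1/l_n(\kappa)=n^{-(m-2\alpha)/4}$,
because the posterior takes into account the small volume occupied by two nearly equal component parameters.
The two orders agree at $\alpha=(m-1)/2$, which is the threshold in Corollary \ref{cor:comp}.

The slow orders are not caused by our rule for aligning the labels.
Whichever $K^*$ components receive the true labels,
the others have total weight at least $\min\{R,a_0\}\ge a_0R$.
The proof of the first inequality in Lemma \ref{lem:reduce} then gives lower bounds of the same orders.

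\subsection{Comparison with Multivariable Estimation}
In the regular case, the errors of Type I and of Types II and III differ only in their coefficients.
In the singular case with fixed $\alpha$, they differ in order.
Theorem \ref{th:fixed} gives at best $n^{-1/2}$, whereas Type I has order $\ln n/n$ \citep{Yamazaki16}.
The chain-rule decomposition of \citet{Yamazaki14b} shows how both can hold.
The Type I error is an average of $n$ single-label errors, each conditional on the preceding true labels.
Only the first of them is the Type II error;
in the others, the known labels give direct evidence that the redundant components are empty.

\subsection{Scope of the Results}
Theorem \ref{th:prev} concerns general regular models,
while our extension concerns mixtures that satisfy (A1) and (A2).
Gaussian components with unknown covariances violate (A2) and are not covered.
For the ML method, we have not determined the coefficient, and for $K\ge K^*+2$ we have only the lower bound.
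At $\gamma=\gamma_m$, Theorem \ref{th:sparse} determines the error only up to a factor $n^{o(1)}$.

\section{Conclusion}
We determined the leading Bayes errors of Types II and III
in strongly identifiable mixtures with redundant components, for every fixed Dirichlet hyperparameter.
When the hyperparameter decreases fast enough, the error has the same leading term
as in the model with the correct number of components.
The ML error, in contrast, is at least of order $n^{-1/4}$.
In the singular case, the Bayes method can therefore be advantageous even for a single latent variable.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:ball}}
We use the Fourier smoothing that is standard for local limit theorems \citep{Stone65}.
Let $\vartheta$ be a Schwartz probability density on $R^m$
that is positive on the closed unit ball and has a compactly supported Fourier transform.
For $n^{-2/5}\le\delta\le n^{-1/5}$, consider the density
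\begin{align*}
p_{n,\delta}(z)=\delta^{-m}E\,\vartheta\big((z-L\xi_n)/\delta\big).
\end{align*}
Its Fourier transform is supported in $|t|\le Cn^{2/5}=o(\sqrt n)$.
Since $L\Phi$ has the identity covariance and uniformly bounded third moments,
the characteristic function of $L\xi_n$ is bounded there by $\exp(-|t|^2/4)$.
It also converges pointwise to $\exp(-|t|^2/2)$, uniformly in $L$.
By Fourier inversion and dominated convergence,
$p_{n,\delta}(z)$ converges to the standard normal density, uniformly in $z$, $\delta$, and $L$.
In particular, it is bounded, and so
\begin{align}
\Pr(|L\xi_n-z|\le\delta)\le C\delta^m.\label{eq:ballup}
\end{align}
By covering a large ball with small ones, Eq.~\ref{eq:ballup} extends to every $\delta\ge n^{-2/5}$.

Apply Eq.~\ref{eq:ballup} to a grid of cubes of side $\delta$, and use the rapid decay of $\vartheta$.
This shows that the contribution of $\{|L\xi_n-z|>A\delta\}$ to $p_{n,\delta}(z)$
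is uniformly small when the constant $A$ is large.
Since $p_{n,\delta}(z)\ge c$ for $|z|\le1$, we obtain, after renaming $A\delta$ as $\delta$,
\begin{align}
\Pr(|L\xi_n-z|\le\delta)\ge c_1\delta^m\qquad(|z|\le1,\ n^{-1/3}\le\delta\le n^{-1/5}).\label{eq:balllow}
\end{align}

Now divide the sample into parts of sizes $(1-\tau)n$ and $\tau n$.
Then $\xi_n=\sqrt{1-\tau}\,\xi'+\sqrt\tau\,\xi''$, where $\xi'$ and $\xi''$ are the independent normalized sums.

For (a), take $\tau=\lfloor n/2\rfloor/n$, and use
$\Xi^s\le C(1+\|\xi'\|_{\mathbb H})^s+C(1+\|\xi''\|_{\mathbb H})^s$.
In each term, condition on the part that appears in the weight, and apply Eq.~\ref{eq:ballup} to the other part.
The weight has bounded expectation, which proves (a).

For (b), let $\tau=\lfloor\tau_0n\rfloor/n$ for a constant $0<\tau_0<1/2$.
By Eq.~\ref{eq:balllow} and by (a) with $s=1$, there is a constant $A'$, independent of $\tau_0$, such that
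\begin{align*}
\Pr\big(\|\xi''\|_{\mathbb H}\le A',\ |L\xi''-z|\le n^{-1/4}\big)\ge\tfrac12c_1n^{-m/4}\qquad(|z|\le1)
\end{align*}
for large $n$. Choose $\tau_0$ so that $A'\sqrt{\tau_0}<\eta/2$.
The support of the Gaussian limit of $\xi'$ is the orthogonal complement of the kernel of its covariance operator,
and this subspace contains $\xi^0$.
So for every $\eta'>0$, the event $\|\sqrt{1-\tau}\,\xi'-\xi^0\|_{\mathbb H}<\eta'$ has probability bounded below.
If $\eta'<\eta/2$ is small enough and $|L\xi^0|\le\eta'$,
then $z=-\sqrt{(1-\tau)/\tau}\,L\xi'$ satisfies $|z|\le1$ on this event.
Conditioning on $\xi'$ and applying the last display proves (b).

\end{document}
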